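# Duality and Universal Consistency for Predictively Oriented Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictively oriented (PrO) posterior is a distribution over parameters whose mixture predictive best fits the data, subject to a $\phi$-divergence penalty toward a prior. For the logarithmic score, its known risk bounds rely on a uniform law of large numbers over all mixtures. We remove this requirement. First, we characterize when the PrO problem has a finite value and show that finiteness alone implies stable duality. Second, we prove an excess-risk bound in which the uniform deviation is replaced by a single integral taken from the dual problem. Third, we give a necessary and sufficient condition on the divergence and the regularization schedule $\varepsilon_n\to0$ for consistency in every problem with finite value. Consistency here means convergence of the predictive density to the best mixture approximation of the truth, together with convergence of the risk when the model has a log-integrable lower envelope. For the $\chi^2$ divergence the condition is $\liminf n\varepsilon_n>0$. For the Kullback–Leibler divergence no schedule satisfies it, and on problems with bounded likelihoods the exact condition is $n\varepsilon_n\to\infty$. Necessity is proved with a well-specified example, and a Gaussian location–scale example illustrates sufficiency.

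**Keywords:** conjugate duality, generalized Bayes, misspecification, mixture models, universal consistency.

## 1. Introduction

Bayesian and generalized Bayesian updates [2] assess the members of a model one at a time, so under misspecification they can miss mixtures that predict far better than any single member. Predictively oriented (PrO) inference [10] assesses the mixture itself. Under the logarithmic score it minimizes
$$
-\frac1n\sum_{i=1}^n\log\int_\Theta p_\theta(X_i)\,dQ(\theta)+\varepsilon_nD_\phi(Q\|\Pi)
$$
over distributions $Q$, where $\Pi$ is a prior and $D_\phi$ is a divergence.

Javeed, Kouri, Portone and White [5] derived a finite-dimensional dual of this problem. Their Theorem 4.2 gives stability when the value function is continuous near the origin. Their Theorem 5.1 bounds the excess risk of a $\xi_n$-approximate solution by
$$
2\Delta_n^\infty+\inf_{\rho\ge0}\{A(\rho)+\varepsilon_n\rho\}+\xi_n. \tag{1}
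$$
Here $A(\rho)$ is the least excess risk at divergence at most $\rho$, and $\Delta_n^\infty$ is the largest gap between empirical and expected loss over all mixtures of finite divergence. The penalty therefore appears only as a cost, and control of overfitting must come from the model. In particular, (1) is infinite whenever an observed likelihood is essentially unbounded (Remark 4.3). The logarithmic-score guarantees in [10, Theorem 1] and [11, Theorem 1] also assume uniform convergence. Theorem 2 of [11] avoids it, but concerns the Rényi risk of a tempered particle approximation under a moment condition.

We determine when the penalty by itself prevents overfitting. We first show that the PrO value is finite exactly when the observed likelihoods satisfy an integrability condition involving the conjugate $\phi^*$, and that the continuity hypothesis of [5] is then automatic. We next replace $\Delta_n^\infty$ by the integral term of the dual objective, evaluated at random multipliers. Our main result, Theorem 5.3, uses this bound to characterize the pairs $(\phi,(\varepsilon_n))$ that are consistent in every well-posed problem, and also those that are consistent in every problem with bounded likelihoods. It requires no topology or entropy condition on the model, and no attainment of the optimal risk.

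The answer depends sharply on the divergence. With the $\chi^2$ penalty and $n\varepsilon_n$ bounded away from zero, PrO inference is consistent whenever it is well posed. With the usual Kullback–Leibler (KL) penalty, every schedule fails in some well-specified problem. The transition occurs at $\phi'(t)=\exp\sqrt{\log t}$.

Several tools come from earlier work. Comparing an estimator with a midpoint is a standard device for mixture likelihoods [13, 14]; see [3] for model-specific consistency results with penalties. Meir and Zhang [12] combined contraction with conjugate duality to study mixture algorithms. The limiting density is the reverse information projection of Li [8]. The sharp threshold comes from a tail inequality in the style of Fuk and Nagaev [4], paired with an example that matches it at every scale. That example uses densities concentrated on unions of small cells, as does the Bayesian counterexample in [1].

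Sections 2 and 3 set up the problem. Section 4 treats duality, and Section 5 contains the risk bound and the characterization. Section 6 gives the examples and Section 7 concludes.

## 2. Background and notation

We use the framework of [5].

### 2.1. Data and predictive distributions

Let $X_1,X_2,\ldots$ be independent with law $P_0$ on a measurable space $\mathsf X$, and let $P_n$ be the empirical measure. We write $Pg=\int g\,dP$. The model consists of probability densities $p_\theta$, $\theta\in\Theta$, with respect to a $\sigma$-finite measure $\mu$, jointly measurable in $(x,\theta)$. A distribution $Q$ on $\Theta$ induces the predictive $P_Q$ with density $p_Q=\int p_\theta\,dQ(\theta)$.

### 2.2. Predictive risk

A *floor* is a measurable function $b:\mathsf X\to(0,\infty)$ with $P_0|\log b|<\infty$. The risk and the floored risk are
$$
\mathcal R(P_Q)=-P_0\log p_Q,\qquad \mathcal R_b(P_Q)=-P_0\log(p_Q\vee b).
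$$
We call a floor $b$ a *lower envelope* if $p_\theta(x)\ge b(x)$ for $P_0\otimes\Pi$-almost every $(x,\theta)$. In that case $\mathcal R_b(P_Q)=\mathcal R(P_Q)$ for every $Q\ll\Pi$. Both examples in [5] have lower envelopes.

## 3. Problem formulation

This section introduces the penalty, the estimator and its target.

### 3.1. Divergence and admissible distributions

Let $\phi:\mathbb R\to[0,\infty]$ be convex and lower semicontinuous, with $\phi(1)=0$ and $\phi=\infty$ on $(-\infty,0)$. We assume throughout that $\phi$ is finite on $(0,\infty)$ and positive at some $t>1$. Put $\Phi(q)=\int\phi(q)\,d\Pi$. Set $D_\phi(Q\|\Pi)=\Phi(dQ/d\Pi)$ if $Q\ll\Pi$, and $D_\phi(Q\|\Pi)=\infty$ otherwise.

Fix a vector space $\mathcal E$ with $L^\infty(\Pi)\subset\mathcal E\subset L^1(\Pi)$. Let $\mathcal Q_\infty$ be the convex set of distributions with finite divergence and density in $\mathcal E$.

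The conjugate $\phi^*(s)=\sup_{t\ge0}\{st-\phi(t)\}$ is convex and nondecreasing. It satisfies $\phi^*(0)=0$, $\phi^*(s)\ge s$, and $\phi^*(\kappa)<\infty$ for some $\kappa>0$. Hence
$$
\psi(s):=\phi^*(s)/s\in[1,\infty],\qquad s>0,
$$
is nondecreasing. We will use the inequality
$$
\phi(t)\le st\qquad\text{whenever }1\le t\le\psi(s). \tag{2}
$$
To verify it, write $\phi(t)=\sup_v\{vt-\phi^*(v)\}$. The expression in braces is at most $st$ for $0\le v\le s$ and is nonpositive for all other $v$.

### 3.2. PrO inference

For $Q\in\mathcal Q_\infty$ let
$$
J_n(Q)=-P_n\log p_Q+\varepsilon_nD_\phi(Q\|\Pi),
$$
with $J_n(Q)=\infty$ if some $p_Q(X_i)$ vanishes. A *$\xi_n$-approximate solution* is any $\widehat Q_n\in\mathcal Q_\infty$ with $J_n(\widehat Q_n)\le\inf J_n+\xi_n$. The benchmark risk is $\mathcal R^\star=\inf_{\mathcal Q_\infty}\mathcal R(P_Q)$, and the quantities in (1) are
$$
A(\rho)=\inf_{\substack{Q\in\mathcal Q_\infty\\ D_\phi(Q\|\Pi)\le\rho}}\mathcal R(P_Q)-\mathcal R^\star,\qquad
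\Delta_n^\infty=\sup_{Q\in\mathcal Q_\infty}|(P_n-P_0)\log p_Q|.
$$

### 3.3. Standing assumptions

**Assumption 3.1.** The schedule $\varepsilon_n>0$ is deterministic and tends to zero. The risk is well defined on $\mathcal Q_\infty$, and $\mathcal R^\star$ is finite.

A *problem* is a choice of model, $\Pi$, $\mathcal E$ and $P_0$ satisfying this assumption. In every problem, $0<p_\Pi<\infty$ holds $P_0$-almost surely. The next lemma is essentially [8, Theorem 4.3]; see also [7]. We include a proof under our hypotheses.

**Lemma 3.2 (Projection).** *There is a function $p^\star>0$ with $\log p^\star\in L^1(P_0)$ and $-P_0\log p^\star=\mathcal R^\star$ such that $P_0(p_Q/p^\star)\le1$ for all $Q\in\mathcal Q_\infty$, and $P_0(p_\theta/p^\star)\le1$ for $\Pi$-almost every $\theta$.*

*Proof.* Let $p_j$ be admissible predictive densities with finite risks $\mathcal R_j\to\mathcal R^\star$. Their midpoints are admissible, so
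$$
P_0\log\cosh\tfrac12(\log p_j-\log p_k)\le\tfrac12(\mathcal R_j+\mathcal R_k)-\mathcal R^\star .
$$
By Jensen's inequality, $\log p_j$ is Cauchy in $L^1(P_0)$. Call its limit $\log p^\star$.

For $0<\lambda\le1/2$, the map $y\mapsto\log\{(1-\lambda)e^y+\lambda p_Q\}$ is 1-Lipschitz. Passing to the limit in the risk of $(1-\lambda)p_j+\lambda p_Q$ therefore gives $P_0\log(1-\lambda+\lambda p_Q/p^\star)\le0$. Divide by $\lambda$ and apply Fatou's lemma as $\lambda\downarrow0$ to obtain $P_0(p_Q/p^\star)\le1$. For the last claim, take $Q=(1-\gamma)\Pi(\cdot\mid F)+\gamma\Pi$ for an arbitrary set $F$ of positive prior mass, and let $\gamma\downarrow0$. ∎

## 4. Duality

This section identifies the problems for which PrO inference is meaningful. The dual problem of [5] is
$$
\sup_{\alpha\in(0,\infty)^n,\ \eta\in\mathbb R}\left\{\frac1n\sum_{i=1}^n(1+\log\alpha_i)-\eta-\varepsilon_n\int\phi^*\!\left(\frac{n^{-1}\sum_i\alpha_ip_\theta(X_i)-\eta}{\varepsilon_n}\right)d\Pi(\theta)\right\}. \tag{3}
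$$
It is derived under a pairing assumption [5, Assumption 3.1]: $\mathcal E$ is decomposable and is paired with a decomposable space containing each function $\theta\mapsto p_\theta(X_i)$. Define
$$
W=\Big\{x:\ \int\phi^*(a\,p_\theta(x))\,d\Pi(\theta)<\infty\ \text{ for some }a>0\Big\}.
$$

**Theorem 4.1 (Finiteness and stability).** *Fix a sample with $0<p_\Pi(X_i)<\infty$ for all $i$. Then $\inf J_n$ is finite if and only if $X_1,\ldots,X_n\in W$. Under the pairing assumption, the value of (3) always equals $\inf J_n$, and it is attained whenever it is finite.*

*Proof.* We have $J_n(\Pi)<\infty$. If all $X_i\in W$, the Fenchel–Young inequality gives $a,C>0$ such that
$$
a\,p_Q(X_i)\le C+D_\phi(Q\|\Pi)\qquad\text{for all }Q\text{ and }i. \tag{4}
$$
Hence $J_n$ is bounded below.

Suppose instead that $X_1\notin W$. Write $f(\theta)=p_\theta(X_1)$ and fix $a>0$. For $s\ge0$, the supremum defining $\phi^*(s)$ may be restricted to rational $t\ge1$. By monotone convergence there is a simple function $u\ge1$ with $a\int fu\,d\Pi\ge1+\Phi(u)$. Since $\kappa u\le\phi(u)+\phi^*(\kappa)$, we also have $\int u\,d\Pi\le C_\phi(1+\Phi(u))$ for a constant $C_\phi\ge1$. Set
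$$
\lambda=\frac1{2C_\phi(1+\Phi(u))},\qquad c=\frac{1-\lambda\int u\,d\Pi}{1-\lambda}\in[\tfrac12,1],\qquad q=\lambda u+(1-\lambda)c .
$$
Then $q$ is a bounded probability density with
$$
q\ge\tfrac12,\qquad \Phi(q)\le1+\phi(\tfrac12),\qquad \int fq\,d\Pi\ge\frac1{2C_\phi a}.
$$
Letting $a\downarrow0$ shows that $\inf J_n=-\infty$. By weak duality, (3) is then $-\infty$ as well.

Finally, [5, Corollary 4.6] with $\bar q\equiv1$ gives continuity of the value function, zero gap and dual attainment, provided that the integral in (3) is finite for $\eta=0$ and some $\alpha$. If all $X_i\in W$, convexity of $\phi^*$ shows that $\alpha_i=a\varepsilon_n$ has this property for small $a$. ∎

The construction of $q$ adapts the usual duality argument for Orlicz spaces [6].

**Definition 4.2.** A problem is *well posed* if $P_0(W)=1$. It is *bounded* if $\Pi\text{-}\operatorname{ess\,sup}_\theta p_\theta(x)<\infty$ for $P_0$-almost every $x$.

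Bounded problems are well posed for every $\phi$. If a problem is not well posed, then almost surely $\inf J_n=-\infty$ for all large $n$. The well-posed problems are therefore the largest class on which one can ask for consistency.

**Remark 4.3 (Scope of the uniform bound).** Suppose that $p_\theta(X_1)$ is essentially unbounded in $\theta$, and let $Q_t=\frac12\Pi+\frac12\Pi(\cdot\mid p_\theta(X_1)>t)$. Then $P_n\log p_{Q_t}\to\infty$ as $t\to\infty$, while $P_0\log p_{Q_t}\le-\mathcal R^\star$. Thus $\Delta_n^\infty=\infty$, and (1) can yield consistency only for bounded problems.

## 5. Predictive risk error

We prove a finite-sample bound and then determine when its stochastic term vanishes.

### 5.1. Excess predictive risk

Let $\sigma_1,\sigma_2,\ldots$ be independent uniform signs, independent of the data. For a measurable weight $w\ge0$ define
$$
S_n(\theta)=\frac2n\sum_{i=1}^n\sigma_iw(X_i)p_\theta(X_i),\qquad
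\Gamma_n(w)=\inf_{\eta\ge0}\left\{\eta+\varepsilon_n\int\mathbb E\,\phi^*\!\left(\frac{(S_n(\theta)-\eta)_+}{\varepsilon_n}\right)d\Pi(\theta)\right\}.
$$
Apart from the positive part, these are the last two terms of (3), with sign reversed and averaged over the multipliers $\alpha_i=2\sigma_iw(X_i)$.

**Theorem 5.1 (Dual bound on excess risk).** *Consider a well-posed problem. Let $b$ be a floor, let $Q\in\mathcal Q_\infty$ have finite risk, let $G\subset\mathsf X$ be measurable, and put $L=\log_+(4p_Q/b)$. There is a random variable $Z_n$ with $\mathbb EZ_n\le\Gamma_n(1_G/b)$ such that, almost surely, every $\xi_n$-approximate solution satisfies*
$$
\mathcal R_b(P_{\widehat Q_n})\le\mathcal R(P_Q)+\varepsilon_nD_\phi(Q\|\Pi)+Z_n+P_0(L1_{G^c})+2\xi_n. \tag{5}
$$
*If $L\le M$ on $G$, then $\mathbb P\{Z_n>\Gamma_n(1_G/b)+M\sqrt{t/(2n)}\}\le e^{-t}$ for all $t>0$.*

*Proof.* Abbreviate $D_\phi(\cdot\|\Pi)$ to $D$. For any distribution $V$ with $D(V)<\infty$, let
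$$
h_V=\log_+\frac{4p_Q}{p_V\vee b},\qquad\text{so that}\quad 0\le h_V\le L\in L^1(P_0).
$$
By (4), all values $p_V(X_i)$ are finite almost surely. Put $y=p_Q/p_{\widehat Q_n}$. Comparing $\widehat Q_n$ with $(\widehat Q_n+Q)/2$ and using convexity of $D$ gives
$$
2P_n\log(1+y)+\varepsilon_nD(\widehat Q_n)\le\log4+\varepsilon_nD(Q)+2\xi_n .
$$
Since $(1+y)^2\ge1\vee4y$, the first term is at least $P_n(h_{\widehat Q_n}1_G)$. On the other hand,
$$
\log4+\mathcal R_b(P_{\widehat Q_n})-\mathcal R(P_Q)\le P_0h_{\widehat Q_n}\le P_0(h_{\widehat Q_n}1_G)+P_0(L1_{G^c}).
$$
Combining these inequalities proves (5) with
$$
Z_n=\sup_{V:\,D(V)<\infty}\{(P_0-P_n)(h_V1_G)-\varepsilon_nD(V)\}.
$$

This supremum is measurable. Indeed, $p_\theta(x)$ is jointly measurable for some countably generated $\sigma$-field on $\Theta$. Conditioning $dV/d\Pi$ on that $\sigma$-field preserves $p_V$ and does not increase $D(V)$. Truncation and approximation by simple functions then reduce the supremum to a countable one.

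Symmetrization gives
$$
\mathbb EZ_n\le\mathbb E\sup_V\Big\{\frac2n\sum_i\sigma_i(h_V1_G)(X_i)-\varepsilon_nD(V)\Big\}.
$$
We now use the contraction inequality [12, Lemma 5]: if $|g_i(V)-g_i(V')|\le|k_i(V)-k_i(V')|$ for all $i,V,V'$, then for any function $c$,
$$
\mathbb E_\sigma\sup_V\Big\{c(V)+\sum_i\sigma_ig_i(V)\Big\}\le\mathbb E_\sigma\sup_V\Big\{c(V)+\sum_i\sigma_ik_i(V)\Big\}.
$$
Because $|h_V-h_{V'}|\le|p_V-p_{V'}|/b$, we obtain
$$
\mathbb EZ_n\le\mathbb E\sup_V\Big\{\int S_n\,dV-\varepsilon_nD(V)\Big\}
$$
with $w=1_G/b$. Bound $S_n$ by $\eta+(S_n-\eta)_+$ and apply the Fenchel–Young inequality to conclude that $\mathbb EZ_n\le\Gamma_n(w)$.

If $L\le M$ on $G$, changing one observation changes $Z_n$ by at most $M/n$. The last assertion is then the bounded differences inequality [9]. ∎

For example, let $b$ be a lower envelope, $\widehat Q_n$ measurable and $\xi_n$ deterministic. Taking $G=\mathsf X$ and optimizing over $Q$ gives the counterpart of (1):
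$$
\mathbb E\,\mathcal R(P_{\widehat Q_n})-\mathcal R^\star\le\Gamma_n(1/b)+\inf_{\rho\ge0}\{A(\rho)+\varepsilon_n\rho\}+2\xi_n .
$$
For the $\chi^2$ divergence, $\phi^*(s)=s+s^2/4$ on $s\ge0$. The choice $\eta=0$ yields $\Gamma_n(1/b)\le\sqrt{v/n}+v/(2n\varepsilon_n)$, where $v=P_0\int(p_\theta/b)^2d\Pi$. This can be finite when $\Delta_n^\infty=\infty$. The freedom to choose $G$ lets us dispense even with this moment.

### 5.2. Universal consistency

Consider the following two conditions, which involve only the divergence and the schedule.

**(U)** The function $\psi$ is finite and, for every $a\ge1$,
$$
\limsup_{n\to\infty}\ \max_{m\in\{1,\ldots,n\}}\ \sup_{s\ge2}\ \frac{\psi(as/\varepsilon_n)}{s^{m-1}\,\psi\big(ns/(am)\big)}<\infty .
$$

**(B)** For every $a\ge1$, $\ n^{-1}\log\psi(a/\varepsilon_n)\to0$.

Roughly, $m$ in (U) is the number of observations that a single component fits by chance, and $ns/m$ is the height of that component.

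**Proposition 5.2 (Vanishing dual term).** *Let $M\ge1$ and $Y_\theta=w(X_1)p_\theta(X_1)/M$, and suppose that $\mathbb EY_\theta\le1$ for $\Pi$-almost every $\theta$. Then $\Gamma_n(w)\to0$ in each of the following cases:*

1. *(U) holds and $\int\mathbb E\,\phi^*(Y_\theta)\,d\Pi(\theta)<\infty$;*
2. *(B) holds and $Y_\theta\le1$ almost surely, for $\Pi$-almost every $\theta$.*

Appendix A contains the proof. We can now state the main result.

**Theorem 5.3 (Universal consistency).**

1. *Suppose that (U) holds and the problem is well posed, or that (B) holds and the problem is bounded. Let $b$ be any floor. Almost surely, every sequence of $\xi_n$-approximate solutions with $\xi_n\to0$ satisfies*
$$
\limsup_{n\to\infty}\mathcal R_b(P_{\widehat Q_n})\le\mathcal R^\star
\qquad\text{and}\qquad
P_0\left|\frac{p_{\widehat Q_n}}{p^\star}-1\right|\to0. \tag{6}
$$
*In particular, $\mathcal R(P_{\widehat Q_n})\to\mathcal R^\star$ almost surely if the model has a lower envelope.*

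2. *If (U) fails there is a well-posed problem, and if (B) fails there is a bounded problem, with the following properties. All densities are at least $1/4$, and $P_0=P_{\theta_0}$ with $\Pi(\{\theta_0\})=1/3$. For a deterministic sequence $n_k\uparrow\infty$, almost surely for all large $k$, every $\frac1{30}$-approximate solution satisfies*
$$
\|P_{\widehat Q_{n_k}}-P_0\|_{\rm TV}\ge\frac1{16}
\qquad\text{and}\qquad
\mathcal R(P_{\widehat Q_{n_k}})-\mathcal R^\star\ge\frac1{128}. \tag{7}
$$

*Proof.* Part 2 is proved in Section 6.1. For part 1, fix $Q\in\mathcal Q_\infty$ with finite risk, and let $L$ be as in Theorem 5.1. For an integer $M\ge1$, let $G_M$ be the set of $x$ such that
$$
L(x)\le M,\qquad p^\star(x)\le Mb(x),\qquad \int\phi^*\!\left(\frac{p_\theta(x)}{Mb(x)}\right)d\Pi(\theta)\le M .
$$
In the bounded case, require also that $\operatorname{ess\,sup}_\theta p_\theta(x)\le Mb(x)$. The sets $G_M$ increase to a set of full $P_0$-measure.

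Take $w=1_{G_M}/b$. Lemma 3.2 gives $\mathbb EY_\theta\le P_0(p_\theta/p^\star)\le1$ for almost every $\theta$. The remaining hypotheses of Proposition 5.2 hold by the choice of $G_M$, so $\Gamma_n(w)\to0$. The tail bound in Theorem 5.1 with $t=2\log n$ and the Borel–Cantelli lemma give $\limsup Z_n\le0$ almost surely. By (5),
$$
\limsup_n\mathcal R_b(P_{\widehat Q_n})\le\mathcal R(P_Q)+P_0(L1_{G_M^c}).
$$
Let $M\to\infty$, and then let $Q$ run through a minimizing sequence. This proves the first assertion in (6).

Now apply that assertion to the floors $\delta p^\star$, for rational $\delta\in(0,1)$. With $g_n=p_{\widehat Q_n}/p^\star$, it states that $\limsup P_0\{-\log(g_n\vee\delta)\}\le0$. Lemma 3.2 gives $P_0g_n\le1$, and so $P_0(g_n\vee\delta)\le1+\delta$. Since $z-1-\log z\ge(1-z)_+^2/2$, it follows that
$$
\limsup_nP_0\big(1-(g_n\vee\delta)\big)_+^2\le2\delta,
\qquad\text{hence}\qquad
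\limsup_nP_0(1-g_n)_+\le\delta+\sqrt{2\delta}.
$$
Let $\delta\downarrow0$ and use $P_0|g_n-1|\le2P_0(1-g_n)_+$. ∎

If $P_0$ has a density $p_0$ and $\mathcal R^\star=-P_0\log p_0$, then $p^\star=p_0$ holds $P_0$-almost surely, and (6) gives $P_{\widehat Q_n}\to P_0$ in total variation.

**Remark 5.4 (Role of the floor).** Convergence of the unfloored risk cannot be asserted in every problem. Take $P_\theta=\delta_\theta$ on $\mathbb N$, let $P_0=\Pi$ be geometric, and suppose that $\phi(0)<\infty$. Moving the mass of a distant unobserved point to $X_1$ changes $J_n$ arbitrarily little and makes the risk infinite.

A small admixture of the prior removes the need for a lower envelope. If $\mathcal R(P_\Pi)<\infty$ and $0<\delta<1$, then (6) with $b=\delta p_\Pi$ gives
$$
\limsup_n\mathcal R\big((1-\delta)P_{\widehat Q_n}+\delta P_\Pi\big)\le\mathcal R^\star-\log(1-\delta).
$$

### 5.3. Divergence-specific schedules

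**Corollary 5.5 (Standard divergences).** *Among schedules with $\varepsilon_n\to0$, the following conditions are necessary and sufficient for consistency in the sense of (6).*

| Divergence | All well-posed problems | All bounded problems |
|---|---|---|
| Power divergence of order $p>1$, including $\chi^2$ | $\liminf n\varepsilon_n>0$ | $\log(1/\varepsilon_n)=o(n)$ |
| KL | no schedule | $n\varepsilon_n\to\infty$ |
| Reverse KL, squared Hellinger, total variation | no schedule | no schedule |

*Proof.* For a power divergence, $\psi(s)\asymp(1+s)^\gamma$ with $\gamma=1/(p-1)$. The ratio in (U) is at most a constant times $2^{1-m}\{1+a^2m/(n\varepsilon_n)\}^\gamma$, which is bounded if $\liminf n\varepsilon_n>0$. Conversely, for $a=m=1$ and $s\to\infty$ the ratio is of order $(n\varepsilon_n)^{-\gamma}$.

For KL, $\psi(s)=(e^s-1)/s$. With $a=1$, $m=n$ and $\varepsilon_n<1$, the supremum over $s$ in (U) is infinite. The entries for (B) in the first two rows follow directly from these formulas for $\psi$. In the last row $\phi$ grows linearly, so $\psi(s)=\infty$ for large $s$. ∎

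The schedule $\varepsilon_n=1/n$, obtained in [5] for the $\chi^2$ penalty in a categorical example, is thus consistent in every well-posed problem, and no schedule of smaller order has this property.

**Corollary 5.6 (Divergences that admit a universal schedule).** *Some schedule satisfies (U) if and only if $\psi$ is finite and, for some $C>0$,*
$$
\psi(2s)\le(2+s)^C\psi(s)\qquad\text{for all }s>0. \tag{8}
$$
*In that case $\varepsilon_n=n^{-1/2}$ satisfies (U). If $\phi'(t)=\exp\{(\log t)^\beta\}$ for large $t$, with $0<\beta\le1$, then (8) holds exactly when $\beta\ge1/2$.*

*Proof.* Under (U), take $a=1$ and $m=n$ for one large $n$ with $\varepsilon_n\le1/2$. This gives $\psi(2s)\le C's^{n-1}\psi(s)$ for $s\ge2$. For $s<2$ we have $\psi(2s)\le\psi(4)\psi(s)$. Hence (8) holds.

Conversely, assume (8) and let $\varepsilon_n=n^{-1/2}$. If $m\le\sqrt n/a^2$, the ratio in (U) is at most one by monotonicity. Otherwise let $j=\lceil\log_2(a^2\sqrt n)\rceil$. Applying (8) $j$ times gives, for $s\ge2$,
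$$
\psi(as\sqrt n)\le(2^js)^{Cj}\psi(s/a)\le s^{Cj(j+1)}\psi\big(ns/(am)\big).
$$
For large $n$ we have $Cj(j+1)\le\sqrt n/a^2-1<m-1$, which proves (U).

For the last claim, $g=(\phi^*)'$ equals $\exp\{(\log s)^{1/\beta}\}$ for large $s$, and $g(s/2)/2\le\psi(s)\le g(s)$. If $\beta\ge1/2$, then $\log\{g(2s)/g(s/2)\}=O(\log s)$, so (8) holds. If $\beta<1/2$, then (8) fails, because iterating it would give $\log\psi(s)=O(\log^2s)$. ∎

## 6. Examples

The first example proves that (U) and (B) are necessary. The second is a familiar model for which (1) is infinite.

### 6.1. A well-specified example

Let $\mathsf X=\{*\}\cup[0,1)$ and $\mu=P_0=\frac12\delta_*+\frac12\mathrm{Leb}$. Choose integers $n_k\uparrow\infty$, $u_k\ge100$ and $1\le r_k\le n_k$, and masses $\pi_k>0$ with $\sum_{k\ge1}\pi_k\le1/3$. Divide $[0,1)$ into $n_ku_k$ equal cells, let $\Theta_k$ be the collection of all unions of $r_k$ distinct cells, and put $K_k=n_ku_k/r_k$.

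The parameter space is the disjoint union of $\{\theta_0,\theta_1\}$ and the sets $\Theta_k$. For $z\in[0,1)$ and $\theta\in\Theta_k$, define
$$
p_{\theta_0}\equiv1,\qquad
p_{\theta_1}(*)=p_\theta(*)=\frac32,\qquad
p_{\theta_1}(z)=\frac12,\qquad
p_\theta(z)=\frac{1+K_k1_\theta(z)}4 .
$$
The prior gives mass $1/3$ to $\theta_0$, spreads mass $\pi_k$ uniformly over $\Theta_k$, and gives the remainder to $\theta_1$. Here $\mathcal R(P_Q)=\mathrm{KL}(P_0\|P_Q)$, and the distributions $(1-\gamma)\delta_{\theta_0}+\gamma\Pi$ show that $\mathcal R^\star=0$.

Each $z$ belongs to a fraction $1/K_k$ of the sets in $\Theta_k$. Therefore, for every $x$ and $a>0$,
$$
\int\phi^*(a\,p_\theta(x))\,d\Pi(\theta)\le\phi^*(3a/2)+a\sum_k\pi_k\psi(aK_k). \tag{9}
$$
The problem is well posed if the series converges for some $a>0$, and it is bounded if $\sup_kK_k<\infty$.

**Proposition 6.1 (Inconsistency).** *Suppose that this problem is well posed and that, for all $k$,*
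$$
300\,(eu_k)^{r_k-1}\le\pi_k\,\psi\!\left(\frac{u_k}{100\,\varepsilon_{n_k}}\right). \tag{10}
$$
*Then, almost surely for all large $k$, every $\frac1{30}$-approximate solution satisfies (7).*

*Proof.* Fix $k$ and drop it from the notation. We first build an inexpensive distribution $V$ that fits the sample. Choose $n$ cells that together contain all observations in $[0,1)$, and let $F\subset\Theta_k$ consist of the unions of $r$ of these cells. Then $\Pi(F)=\pi\binom nr/\binom{nu}r$, so
$$
\pi(eu)^{-r}\le\Pi(F)\le1/u .
$$
Put $\gamma=50/u\le1/2$ and $V=(1-\gamma)\Pi+\gamma\Pi(\cdot\mid F)$. Each observation $X_i\ne*$ belongs to a fraction $r/n$ of the sets in $F$, and thus
$$
p_V(X_i)\ge\gamma u/4=25/2. \tag{11}
$$
The density of $V$ equals $1-\gamma$ off $F$. On $F$ it equals a constant $t$ with
$$
1\le t\le\frac{2\gamma}{\Pi(F)}\le\frac{100e\,(eu)^{r-1}}{\pi}\le\psi\!\left(\frac u{100\,\varepsilon_n}\right).
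$$
By (2),
$$
\varepsilon_nD_\phi(V\|\Pi)\le\varepsilon_n\phi(\tfrac12)+\Pi(F)\,tu/100\le\varepsilon_n\phi(\tfrac12)+1. \tag{12}
$$

Now let $Q\in\mathcal Q_\infty$ satisfy $Q(\{\theta_0\})\ge3/4$, and define
$$
Q'=Q+\tfrac12(\delta_{\theta_1}-\delta_{\theta_0}),\qquad Q''=\tfrac{49}{50}Q'+\tfrac1{50}V .
$$
The density of $Q'$ lies in $[3/4,9/4]$ at $\theta_0$ and $\theta_1$, and elsewhere it agrees with that of $Q$. Hence $D_\phi(Q'\|\Pi)\le D_\phi(Q\|\Pi)+C$, where $C$ depends only on $\phi$.

We have $p_{Q'}(z)=p_Q(z)-\frac14$ and $p_{Q'}(*)=p_Q(*)+\frac14\ge\frac76p_Q(*)$. Together with (11), this shows that $p_{Q''}/p_Q$ is at least $\frac{49}{50}$ at every observation, and at least $\frac{49}{50}\cdot\frac76$ at $*$. Convexity and (12) give
$$
J_n(Q'')-J_n(Q)\le\log\tfrac{50}{49}-P_n(\{*\})\log\tfrac76+\tfrac1{50}+\varepsilon_n\{C+\phi(\tfrac12)\}.
$$
The right side does not depend on $Q$, and it converges almost surely to a number below $-0.036$.

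Consequently, for all large $k$, every $\frac1{30}$-approximate solution has $\widehat Q_n(\{\theta_0\})<3/4$. Then
$$
P_{\widehat Q_n}(\{*\})=\tfrac34-\tfrac14\widehat Q_n(\{\theta_0\})>\tfrac9{16}.
$$
This is the total variation bound in (7), and Pinsker's inequality gives the risk bound. ∎

*Proof of Theorem 5.3, part 2.* Suppose first that (B) fails. Then there are $a\ge1$ and $c\in(0,1)$ with $\psi(a/\varepsilon_n)\ge e^{cn}$ for infinitely many $n$. Among these, choose $n_k\uparrow\infty$ with $e^{cn_k/2}\ge900\cdot2^k$. Set
$$
u_k=u=\lceil100a\rceil,\qquad r_k=\left\lceil\frac{cn_k}{2\log(eu)}\right\rceil,\qquad\pi_k=\frac{2^{-k}}3 .
$$
Then $(eu)^{r_k-1}\le e^{cn_k/2}$, so (10) holds. Moreover $K_k\le2u\log(eu)/c$, so the problem is bounded.

Suppose next that (U) fails. If $\psi$ takes the value $\infty$, then (B) fails and the preceding construction applies. Otherwise there are $a\ge1$, $n_k\uparrow\infty$, $1\le m_k\le n_k$ and $s_k\ge2$ such that
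$$
\psi(as_k/\varepsilon_{n_k})\ge900\cdot2^k\,s_k^{m_k-1}\psi(y_k),\qquad y_k:=\frac{n_ks_k}{am_k}.
$$
Fix an integer $d$ with $2^{d-1}\ge101ea$, and set
$$
u_k=\lceil100as_k\rceil,\qquad r_k=\lceil m_k/d\rceil,\qquad\pi_k=\frac{2^{-k}}{3\psi(y_k)} .
$$
Since $eu_k\le101eas_k\le s_k^d$ and $d(r_k-1)\le m_k-1$, condition (10) holds. Also $K_k\le101a^2d\,y_k$, so
$$
\sum_k\pi_k\,\psi\big(K_k/(101a^2d)\big)\le\tfrac13,
$$
and the problem is well posed by (9). In each case Proposition 6.1 completes the proof. ∎

**Remark 6.2 (Exact KL solutions).** The failure of KL regularization persists when exact solutions exist. Given any schedule, choose $n_k$ with $\varepsilon_{n_k}\le1/(200k)$. Let $r_k=n_k$ and $\pi_k=e^{-ku_k}$. Then (10) holds once $u_k$ is large enough, and (9) is finite for every $a$.

Write $H_\alpha(\theta)=(n\varepsilon_n)^{-1}\sum_i\alpha_ip_\theta(X_i)$. The reduced dual objective of [5, Corollary 4.5],
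$$
n^{-1}\sum_i(1+\log\alpha_i)-\varepsilon_n\log\int e^{H_\alpha}d\Pi,
$$
is therefore finite and smooth. By Jensen's inequality it is at most $n^{-1}\sum_i\{1+\log\alpha_i-\alpha_ip_\Pi(X_i)\}$, so it has an interior maximizer. At that point, $dQ\propto e^{H_\alpha}d\Pi$ satisfies $\alpha_ip_Q(X_i)=1$, and $J_n(Q)$ equals the dual value. With $\mathcal E=L^1(\Pi)$, the exact PrO posterior thus exists for every sample, has the exponential form, and is inconsistent.

### 6.2. Gaussian location–scale example

Let $P_\theta=N(\nu,\tau^2)$ with $\theta=(\nu,\tau)$. Under the prior, let $\nu$ and $\log\tau$ be independent standard normal variables. Suppose that $P_0$ has a Lebesgue density with finite entropy and finite variance. Since $p_\Pi(x)\ge ce^{-Cx^2}$, Assumption 3.1 holds and $\mathcal R(P_\Pi)<\infty$. Every likelihood is essentially unbounded, so $\Delta_n^\infty=\infty$.

For fixed $x$ and small $\delta$, the set $\{|\nu-x|\le\delta,\ \delta\le\tau\le2\delta\}$ has prior mass at least $\exp(-C_x\log^2\delta)$, and $p_\theta(x)\ge c/\delta$ on it. Hence $p_\theta(x)$ has no exponential moment. By Theorem 4.1, the KL problem has value $-\infty$ for every sample.

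In contrast, $\int p_\theta(x)^2\,d\Pi\le C\int\tau^{-1}d\Pi<\infty$, so the $\chi^2$ problem is well posed. Conclusion (6) and the bound in Remark 5.4 hold whenever $\varepsilon_n\to0$ and $\liminf n\varepsilon_n>0$, with no lower bound on the scale. If $P_0$ is a finite Gaussian mixture, concentrating $Q$ near its components shows that $\mathcal R^\star=-P_0\log p_0$. The PrO predictive then converges to $P_0$ in total variation almost surely.

## 7. Conclusion

For the logarithmic score, the conjugate $\phi^*$ decides whether the PrO problem has a finite value, whether it is stable, and whether the penalty can prevent overfitting in every model. Power divergences of order greater than one do so exactly when $n\varepsilon_n$ stays bounded away from zero. The KL divergence does so on bounded problems exactly when $n\varepsilon_n\to\infty$, which excludes the Bayesian scaling $\varepsilon_n=1/n$. No KL schedule covers all well-posed problems.

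These are statements about classes of problems, and a particular model may tolerate much weaker regularization. We have not shown that Theorem 5.1 gives optimal rates. Data-dependent schedules and other scoring rules also remain open.

## Appendix A. Proof of Proposition 5.2

We need a tail inequality whose right side is controlled linearly by the law of a summand, so that it can be integrated over $\theta$.

**Lemma A.1.** *Let $Y,Y_1,\ldots,Y_n$ be nonnegative i.i.d. variables, independent of the signs, with $\mathbb EY\le1$. Put $T=n^{-1}\sum_i\sigma_iY_i$. Let $0<\eta\le1$, $c=\eta^2/64$ and $s\ge2$. Then*
$$
\mathbb P(T>\eta s)\le n\,\mathbb P(Y>cns)+2c^{-6}\max_{1\le m\le n}s^{-2m}\,\mathbb E[Y;\,Y>cns/m].
$$

*Proof.* Define
$$
K_m=\frac{cns}m,\quad \tau_m=\mathbb E[Y;Y>K_m],\quad T_m=\frac1n\sum_i\sigma_iY_i1\{Y_i\le K_m\},\quad N_m=\#\{i:Y_i>K_m\}.
$$
For $v>0$ and $0\le y\le K_m$, convexity gives $\cosh(vy/K_m)\le1+(y/K_m)(\cosh v-1)$. Since $\mathbb EY\le1$, Chernoff's bound yields
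$$
\mathbb P(T_m>\eta s/2)\le\exp\Big\{-\frac m{cs}\Big(\frac{v\eta s}2-\cosh v+1\Big)\Big\}.
$$
Choose $v=(\eta/4)\log s$. Then $\cosh v-1\le v^2e^v/2\le v\eta s/8$, because $s^{1/4}\log s\le s$. Hence
$$
\mathbb P(T_m>\eta s/2)\le s^{-6m}. \tag{13}
$$
Next, $n\mathbb P(Y>K_m)\le m\tau_m/(cs)$ and $m^2\le2^{m+1}\le s^{m+1}$. If $\tau_m\le s^{-m}$, a union bound over sets of six indices gives
$$
\mathbb P(N_m\ge6)\le\Big(\frac{m\tau_m}{cs}\Big)^6\le c^{-6}s^{-2m-3}\tau_m\le c^{-6}s^{-3(m+1)}. \tag{14}
$$

It suffices to bound the probability of $E=\{T>\eta s,\ \max_iY_i\le K_1\}$. On $E$ we have $T\le T_m+csN_m$ for each $m$. As $5c\le\eta/2$, either $T_m>\eta s/2$ or $N_m\ge6$. The sequence $\tau_m$ is nondecreasing, so the indices $m\le n$ with $\tau_m\le s^{-m}$ form an initial segment $\{1,\ldots,m_0\}$. There are three cases.

- If $m_0=0$, use $T=T_1$ on $E$. By (13), $\mathbb P(E)\le s^{-6}\le s^{-2}\tau_1$.
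- If $1\le m_0<n$, then (13) and (14) at $m_0$ give $\mathbb P(E)\le2c^{-6}s^{-3(m_0+1)}\le2c^{-6}s^{-2(m_0+1)}\tau_{m_0+1}$.
- If $m_0=n$, then $T_n\le cs<\eta s/2$, and (14) gives $\mathbb P(E)\le c^{-6}s^{-2n}\tau_n$. ∎

*Proof of Proposition 5.2.* Fix $\eta\in(0,1]$. For each $\theta$ we have $S_n(\theta)=2MT$, where $T$ is the signed average in Lemma A.1 with $Y=Y_\theta$. Choosing the multiplier $4M\eta$ in the definition of $\Gamma_n$ gives
$$
\Gamma_n(w)\le4M\eta+\int I_n(\theta)\,d\Pi(\theta),\qquad
I_n(\theta)=\mathbb E\big[2MT\,\psi(2MT/\varepsilon_n);\ T>2\eta\big].
$$
Since $\eta$ is arbitrary, it is enough to show that $\int I_n\,d\Pi\to0$.

In case 2 we have $T\le1$. Hoeffding's inequality gives $I_n(\theta)\le2M\psi(2M/\varepsilon_n)e^{-2n\eta^2}$, which tends to zero by (B).

In case 1, let $c=\eta^2/64$ and apply (U) with $a=\max\{4M,1/c\}$. For all large $n$,
$$
\psi(4Ms/\varepsilon_n)\le Cs^{m-1}\psi(cns/m),\qquad s\ge2,\quad1\le m\le n. \tag{15}
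$$
From here on, constants do not depend on $n$ or $\theta$, and sums over $s$ run through $2,4,8,\ldots$. Split the event $\{T>2\eta\}$ into the events $\{\eta s<T\le2\eta s\}$. Lemma A.1 and (15) give
$$
\begin{aligned}
I_n(\theta)&\le\sum_s4Ms\,\psi(4Ms/\varepsilon_n)\,\mathbb P(T>\eta s)\\
&\le C'\sum_s cns\,\psi(cns)\,\mathbb P(Y>cns)
+C'\sum_{m=1}^n\sum_ss^{-m}\,\psi(cns/m)\,\mathbb E[Y;Y>cns/m].
\end{aligned}
$$
The numbers $cns$ that are smaller than $Y$ sum to at most $2Y$, and $\psi$ is nondecreasing. The first sum is therefore at most $2\,\mathbb E[\phi^*(Y);Y>cn]$. In the second sum, $\psi(cns/m)Y\le\phi^*(Y)$ on the indicated event, and $\sum_ss^{-m}\le2^{1-m}$. It follows that
$$
\int I_n\,d\Pi\le C''\sum_{m=1}^\infty2^{-m}\int\mathbb E\big[\phi^*(Y_\theta);\ Y_\theta>cn/m\big]\,d\Pi(\theta).
$$
Since $\int\mathbb E\,\phi^*(Y_\theta)\,d\Pi<\infty$, the right side tends to zero by dominated convergence. ∎
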